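# Tight bounds for output identification with monomials

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider functions on $\{0,1\}^n$ with $m$ output values, each represented by a monomial, and ask how many active samples are needed to see every value. Fine and Mansour showed that $mn$ samples suffice when the distribution has full support. For $3\le m\le 2^{n/2}$ and every distribution with full support, we determine how far this bound can be improved. We give: (1) A lower bound of $\Omega(m\log\min\{m,n\})$ on the expected number of samples. (2) A lower bound of $\Omega(m\log n)$ on the worst case number of samples. (3) Algorithms that match both lower bounds. The worst case algorithm is obtained non-constructively, from a bound on the number of partitions of the hypercube into $m$ subcubes. When $m$ is polynomial in $n$, we also give one that runs in polynomial time.

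**Keywords** Active sampling · Output identification · Subcube partitions · Membership queries · Lower bounds

## 1 Introduction

In coverage directed testing, the aim is to make each event on a list occur at least once. Fine and Mansour (2007) modeled this as *output identification*. An unknown function has $m$ output values, and an algorithm that may sample from any region of the domain has to obtain an example of each value.

One of their function classes lives on the Boolean hypercube. Each output value is a monomial, so the function partitions $\{0,1\}^n$ into $m$ subcubes. An example is a program that branches on its input bits and reports which path it took. Fine and Mansour take one example of each known value and flip its $n$ bits one at a time. This finds all the values with $mn$ samples, provided the distribution has full support. They give no lower bound for this class.

We determine the active sample complexity of the class. For $3\le m\le 2^{n/2}$ the answer is as follows.

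| Distribution | Number of samples | Complexity |
|---|---|---|
| Any one with full support | Expected | $\Theta(m\log\min\{m,n\})$ |
| Any one with full support | Worst case | $\Theta(m\log n)$ |
| Hardest one, arbitrary support | Expected or worst case | $\Theta(mn)$ |

The first two lines are our main results. The third is a simple observation, which shows that the improvement depends on the support assumption. For the expected complexity our bounds match for all $2\le m\le 2^n$.

The expected lower bound has the form of the coupon collector bound. It holds for decision trees under the uniform distribution, with every output value having probability at least $1/(4m)$. Passive sampling finds all the values of such a target with $O(m\log m)$ expected samples, and we show that for $m\le n$ no active strategy does asymptotically better. The matching upper bound shows that values of exponentially small probability cost no more. It is also independent of $n$, whereas learning the target requires $\Omega(m\log n)$ expected samples. Thus for monomials, output identification is provably easier than learning.

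The worst case upper bound takes more work. We show that there is a single ordering of the hypercube for which the following rule uses $O(m\log n)$ samples on every target: query the first point that is not in the subcube spanned by the known examples of some value. A random ordering rarely makes slow progress. To take a union bound over the targets, we prove that the hypercube has only $n^{O(m\log n)}$ partitions into $m$ subcubes, compared with the trivial bound of $3^{mn}$.

The closest earlier lower bounds we know of are due to Afshani et al. (2018). They study the hidden permutation problem, whose targets are decision lists with $m=n+1$ values. Its deterministic query complexity is $\Theta(n\log n)$ and its randomized query complexity is $\Theta(n\log\log n)$. Our worst case lower bound uses a halving adversary of the same kind as theirs, run in many disjoint regions. Our expected lower bound raises $n\log\log n$ to $n\log n$ for general monomials, and so it needs different targets.

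Black et al. (2026) study the task of labeling an arbitrary finite set of points when each class is a box. They analyze the algorithm of Cohn et al. (1994) with the points in random order, and this is essentially the algorithm we start from. Their bounds are for the hardest point set, where a linear dependence on the dimension is unavoidable, as in the third line of the table. Queries that reveal the leaf of a decision tree are also used in model extraction (Tramèr et al. 2016). For monomials, a bound polynomial in $m$ and $\log n$ can be obtained by the standard binary search for relevant attributes (Blum et al. 1995). Our interest is in the exact order.

Partitions into subcubes were counted by Tarannikov (2024) for a fixed number of equal parts, and by Alon et al. (2024) with no restriction on the number of parts. The packings in the latter work show that the exponent in our count cannot be reduced to $O(m)$.

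## 2 The model

Let $\mathcal X=\{0,1\}^n$ with $n\ge2$. A *subcube* is the set of points satisfying a monomial. We identify it with a word in $\{0,1,*\}^n$, and its dimension is the number of free attributes. The class $\mathcal F_{\rm mon}$ consists of the functions $f$ from $\mathcal X$ onto $\{1,\dots,m\}$ for which every *cell* $C_k=f^{-1}(k)$ is a subcube.

We use the model of Fine and Mansour (2007). There is a distribution $D$ on $\mathcal X$ under which every output value has positive probability. The algorithm gives the oracle a set $Y$ with $D(Y)>0$ and receives $\langle x,f(x)\rangle$, where $x$ is drawn from $D$ conditioned on $Y$. The algorithm knows $m$, may be randomized, and is done once it has received an example of every value.

The *expected* active sample complexity of an algorithm is the largest, over $f\in\mathcal F_{\rm mon}$, of its expected number of oracle calls. The *worst case* complexity takes the maximum also over the algorithm's coins and the possible replies of the oracle. The bound $mn$ is a worst case bound.

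When $D$ has full support, a call with $Y=\{x\}$ is a membership query, and our algorithms for this case make only such calls. Our lower bounds hold even when the algorithm knows $D$. Note that when $D$ is known, an oracle call can be simulated by drawing $x$ and making one membership query.

Logarithms are base 2, and throughout we write
$$r=n-\log m .$$
The average cell has $2^r$ points, so by the concavity of the logarithm,
$$\sum_{k=1}^m\dim C_k\le mr. \tag{1}$$
For $m\le 2^{n/2}$ we have $n/2\le r\le n$.

## 3 Basic constructions

This section describes the algorithm behind our upper bounds and the targets behind our lower bounds. We then apply both to distributions with arbitrary support.

### 3.1 Generic consistency algorithm

Fine and Mansour use the following algorithm for intervals and boxes. For each value $k$ seen so far, let the *hull* $H_k$ be the smallest subcube containing the examples with value $k$. Let $W$ be the set of points in no hull. The algorithm takes its next example from $W$. We consider three ways of doing so:

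- The *oracle version* calls the oracle with $W$.
- The *uniform version* queries a uniformly random point of $W$.
- The *ordered version* queries the first point of $W$ in a fixed ordering of $\mathcal X$.

Since $H_k\subseteq C_k$, the hulls are disjoint and $W\cap C_k=C_k\setminus H_k$. We run the last two versions until $W$ is empty. At that point the hulls equal the cells and the target is known.

An attribute is *missing* for $k$ if it is free in $C_k$ and fixed in $H_k$. The *deficiency* of $k$ is the number of its missing attributes. After the first example with value $k$ the deficiency is $\dim C_k$. We call any later example $x$ with value $k$ a *repeat*. A repeat lowers the deficiency by the Hamming distance $\mathrm{dist}(x,H_k)\ge1$.

In the uniform version, condition on the history and on the next example being a repeat with value $k$. The example is then uniform in $C_k\setminus H_k$. Therefore, if the deficiency is $u$,
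$$\text{its decrease is distributed as } \mathrm{Bin}(u,1/2) \text{ conditioned on being positive.} \tag{2}$$

### 3.2 Blocks and traps

Given $1\le B\le 2^n$, let $a=\lceil\log B\rceil$ and $q=n-a$. By repeatedly halving, partition $\mathcal X$ into $B$ subcubes that fix only attributes among the first $a$. We call these subcubes *blocks*, and denote the last $q$ attributes by $y_1,\dots,y_q$. We use three kinds of blocks.

- A *constant* block is a single cell.
- A *plain* block with attribute $i$ has two cells, $y_i=0$ and $y_i=1$.
- A *trapped* block with attributes $(i,j)$, $i\ne j$, has three cells. They are $y_i=0$, then $y_i=y_j=1$, and the *trap* $y_i=1,\ y_j=0$.

The first two cells of a trapped block have the same output values as the two cells it would have if it were plain. Hence only a point in the trap distinguishes it from the plain block with attribute $i$.

All these targets are decision trees with distinct values at the leaves. If $m\ge2$ and $B\le\lceil m/2\rceil$, then $a<\log m$. In that case $q>r$, and every cell has probability at least $1/(4m)$ under the uniform distribution.

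### 3.3 Distributions with arbitrary support

**Claim** *Let $2\le m\le 2^n$. For every distribution, the oracle version uses at most $m(1+r)$ samples. For some distribution, every algorithm has expected complexity $\Omega(m(1+r))$.*

*Proof* Value $k$ is returned at most $1+\dim C_k$ times, so the upper bound follows from (1).

Every algorithm needs $m$ samples, so for the lower bound we may assume $r\ge2$. Take $B=m-1$ blocks, so that $q>r-1$. In each block fix one setting of the first $a$ attributes, and take the $q+1$ points in which $y$ has at most one 1. Let $D$ be uniform on all these points.

Give block $b$ the value $b$. Then choose a random pair $(b,i)$ and change the value of the half $y_i=1$ of block $b$ to $m$. Exactly one point of the support has value $m$, it is uniform among $Bq$ candidates, and all other points keep their values. Finding it takes at least $Bq/2\ge(m-1)(r-1)/2$ expected samples. □

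From now on $D$ has full support.

## 4 Expected active sample complexity

### 4.1 Expected complexity: lower bound

A single trap is hit by a constant expected number of random points of its block. The difficulty is that the algorithm does not know which blocks are trapped, and a few queries cannot rule a block out. We first analyze a game in which the blocks are independent. We then account for the fact that the algorithm knows $m$, and with it the number of traps.

The game has $g$ blocks. Independently, each block is plain or trapped with probability $1/2$, and its attribute, or ordered pair of distinct attributes, is uniform. A player queries points in the blocks. The answer is "trap" if the point is in a trap, and otherwise it is $y_i$, where $i$ is the first attribute of the block. The player wins if it hits every trap.

**Lemma 1** *Let $2\le K\le q/2$. A deterministic player that makes $T\le(g/24)\log K$ queries wins with probability at most*
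$$e^{-g/18}+2^{-g/12}+e^{-g/(18K)}.$$

*Proof* The sequence $\tau$ of answers determines the queries, and there are at most $3^T$ such sequences. Given $\tau$, let $U$ be the set of blocks in which no trap was hit. For $b\in U$, let $A_b$ be the set of indices $i$ such that $y_i$ equals the answer in every query to block $b$. If $\tau$ occurs, then the first attribute of each $b\in U$ lies in $A_b$. Hence
$$\Pr[\tau]\le\prod_{b\in U}\frac{|A_b|}{q}. \tag{3}$$
Call $b\in U$ *narrow* if $|A_b|<q/K$, and *wide* otherwise. Every $\tau$ falls under one of three cases.

*Case 1: $|U|<g/3$.* All plain blocks are in $U$, so fewer than $g/3$ blocks are plain. By Hoeffding's inequality (Hoeffding 1963), this has probability at most $e^{-g/18}$.

*Case 2: at least $g/6$ blocks are narrow.* By (3), the total probability of these sequences is at most
$$3^TK^{-g/6}\le K^{g/12}K^{-g/6}\le2^{-g/12}.$$

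*Case 3: at least $g/6$ blocks are wide.* The event that $\tau$ occurs is a conjunction of one condition for each block, so the blocks remain independent given $\tau$. Consider a wide block $b$, and note that $|A_b|\ge q/K\ge2$.

The plain settings of $b$ that are consistent with $\tau$ have prior probability $|A_b|/(2q)$. Every trapped setting with both attributes in $A_b$ is also consistent with $\tau$, since then $y_i=y_j$ in all queries to $b$. These settings have prior probability $|A_b|(|A_b|-1)/(2q(q-1))$. Therefore
$$\frac{\Pr[b\text{ is trapped}\mid\tau]}{\Pr[b\text{ is plain}\mid\tau]}\ge\frac{|A_b|-1}{q-1}\ge\frac{|A_b|}{2q}\ge\frac1{2K}.$$
So $b$ is plain with conditional probability at most $1-1/(2K+1)\le e^{-1/(3K)}$. The player wins only if all wide blocks are plain, which has conditional probability at most $e^{-g/(18K)}$.

Adding the three cases proves the lemma. □

**Theorem 1** *For $2\le m\le2^n$ and every distribution with full support, every output identification algorithm for $\mathcal F_{\rm mon}$ has expected active sample complexity $\Omega(m\log(2+\min\{m,r\}))$.*

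*Proof* Since $m$ samples are always needed, we may assume that $r\ge4$ and that $m$ exceeds a large absolute constant. Let $h=\lfloor m/5\rfloor$ and $g=2h$. Take $g$ blocks for the game and $m-5h$ constant blocks. There are at most $m/2$ blocks in all, so $q>r\ge4$.

Draw the $g$ blocks as in the game, conditioned on exactly $h$ of them being trapped. This gives $2g+h+(m-5h)=m$ cells. The cells that are not traps receive fixed values. The remaining $h$ values are assigned to the traps by a uniformly random bijection.

An output identification algorithm yields a randomized player for this conditioned game. The player simulates each oracle call with at most one query. When it first hits a trap, it assigns to that trap a uniformly random unused trap value. This reproduces the distribution of the algorithm's run. If the algorithm is done within $T$ samples, then the player wins within $T$ queries.

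Set $K=\min\{\sqrt g,\,q/2\}\ge2$ and $T=\lfloor(g/24)\log K\rfloor$. Fix the player's coins, and extend its strategy arbitrarily so that it makes exactly $T$ queries on every sequence of answers. In the unconditioned game $h$ is the most likely number of traps, so it has probability at least $1/(g+1)$. By Lemma 1, the player wins the conditioned game with probability at most
$$(g+1)\left(e^{-g/18}+2^{-g/12}+e^{-\sqrt g/18}\right)\le\frac12 .$$
Averaging over the coins, the algorithm uses more than $T$ samples with probability at least $1/2$. So for some target its expected number of samples is at least $(g/48)\log K=\Omega(m\log(2+\min\{m,r\}))$. □

### 4.2 Expected complexity: upper bound

**Lemma 2** *The uniform version learns any $f\in\mathcal F_{\rm mon}$ with at most $m(4+\log(1+r))$ expected queries.*

*Proof* Fix a cell of dimension $d$. Let $u_t$ be its deficiency after $t$ repeats, with $u_t=0$ once its hull is the whole cell. By (2), $E[u_{t+1}]\le E[u_t]/2$, and so $\Pr[u_t\ge1]\le d2^{-t}$. The expected number of examples from the cell is
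$$1+\sum_{t\ge0}\Pr[u_t\ge1]\le1+\lceil\log(1+d)\rceil+2\le4+\log(1+d).$$
Now sum over the cells, and use concavity and (1). □

It remains to remove the dependence on $n$. We do this by identifying attributes at random, a device familiar from work on juntas (Fischer et al. 2004).

First observe that a cell fixes at most $m-1$ attributes. Take $x$ in the cell, and let $x^i$ be $x$ with bit $i$ flipped. If $i$ is fixed in the cell, then $x^i$ lies in another cell. A subcube that contains $x^i$ and $x^j$, for $i\ne j$, also contains $x$. So different fixed attributes lead to different cells.

Choose a uniformly random map $\varphi:\{1,\dots,n\}\to\{1,\dots,m^3\}$, and define a function on $\{0,1\}^{m^3}$ by
$$f'(z)=f(z_{\varphi(1)},\dots,z_{\varphi(n)}).$$
A query to $f'$ is a query to $f$. The set where $f'$ equals $k$ is a subcube or is empty, and it is non-empty if $\varphi$ is injective on the attributes fixed in $C_k$. Hence $f'$ misses some value with probability at most $m\binom{m-1}{2}/m^3\le1/2$.

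For every $\varphi$, Lemma 2 shows that all the values of $f'$ are found with at most $m(4+\log(1+m^3))$ expected queries. We repeat with independent maps until all $m$ values have been seen, which takes at most two rounds in expectation. The total is $O(m\log m)$ expected queries. Choosing between this algorithm and that of Lemma 2, we obtain the following.

**Theorem 2** *For $2\le m\le2^n$ and every distribution with full support, $\mathcal F_{\rm mon}$ can be output identified with expected active sample complexity $O(m\log(2+\min\{m,r\}))$.*

Learning the target has no such dimension free bound.

**Claim** *For $2\le m\le2^{n-1}$, an algorithm that always outputs the target exactly uses at least $\lfloor m/2\rfloor\log r$ expected samples on some target.*

*Proof* Take $g=\lfloor m/2\rfloor$ plain blocks, and one constant block if $m$ is odd. There are $q^g\ge r^g$ such targets, and each membership query has at most two possible answers. After simulating the oracle and fixing the coins, the algorithm is a binary tree with a separate leaf for each target. The average depth of these leaves is at least $g\log q$. □

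## 5 Worst case active sample complexity

### 5.1 Worst case complexity: lower bound

**Theorem 3** *For $3\le m\le2^{n-1}$ and every distribution with full support, every output identification algorithm for $\mathcal F_{\rm mon}$ has worst case active sample complexity at least $\lfloor(m-1)/2\rfloor\log r$.*

*Proof* Take $g=\lfloor(m-1)/2\rfloor$ active blocks, and one constant block if $m$ is even. One active block will be trapped and the others will be plain, which gives $m$ cells. The trap has value $m$.

Fix the algorithm's coins. For each active block $b$ the adversary keeps a set $A_b$, initially $\{1,\dots,q\}$. Given a set $Y$ it returns an arbitrary point of $Y$, which is a possible reply because $D$ has full support. Suppose the point lies in active block $b$. The adversary takes a most frequent bit $v$ among the $y_i$ with $i\in A_b$, and deletes from $A_b$ every $i$ with $y_i\ne v$. It reports the value of the cell $y_i=v$ of the plain block. In the constant block it reports the value of that block.

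Let $L=\lceil\log q\rceil$, and suppose fewer than $gL$ samples have been taken. All the sets $A_b$ are non-empty. Some active block $b$ has received at most $L-1$ samples, so $|A_b|\ge q/2^{L-1}>1$. Make this block trapped, with two attributes from $A_b$, and make every other active block plain, with an attribute from its own set. This target agrees with all the replies, and value $m$ has not been seen. Hence at least $gL\ge g\log r$ samples are needed. □

### 5.2 Worst case complexity: number of partitions

The run of the generic consistency algorithm depends only on the partition into cells, and not on the names of the values. So we count unordered partitions.

**Lemma 3** *There is an absolute constant $c$ such that, for all $m\ge1$ and $n\ge2$, the number of partitions of $\{0,1\}^n$ into $m$ subcubes is at most $n^{cm\log n}$.*

*Proof* We describe a partition in three steps and bound the number of choices in each.

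*Step 1.* We specify a *net*, in the spirit of Haussler and Welzl (1987). This is a set of at most $2m/n$ cells such that every subcube meeting more than $n^2$ cells meets a cell of the net. If $m\le n^2$, the empty set is a net. Otherwise draw $s=\lfloor2m/n\rfloor\ge3m/(2n)$ cells uniformly and independently. A subcube that meets more than $n^2$ cells avoids all the drawn cells with probability at most
$$(1-n^2/m)^s\le e^{-3n/2}<3^{-n}.$$
There are $3^n$ subcubes, so a net exists. The number of choices for it is at most $(3^n+1)^{2m/n}\le16^m$.

*Step 2.* We specify the number $m_j$ of cells of dimension $j$, for $0\le j\le n$. There are at most $(n+1)^m$ choices. Together with the net, this determines the number $a_j$ of cells of dimension $j$ outside the net.

*Step 3.* For $j=n,n-1,\dots,0$, we specify these $a_j$ cells. Call a subcube of dimension $j$ a *candidate* if it is disjoint from the cells of the net and from all cells of dimension greater than $j$. The candidates are determined by the earlier choices, and the $a_j$ cells are among them.

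We bound the number of candidates, assuming the earlier choices come from an actual partition and a net for it. Let $\ell=\lfloor2\log n\rfloor$. A candidate $Q$ meets at most $n^2$ cells, and each of them has dimension at most $j$. One of them, $C$, satisfies $|Q\cap C|\ge2^j/n^2$. Thus
$$j-\ell\le\dim(Q\cap C)\le\dim C\le j .$$
The word of $Q\cap C$ is obtained from that of $Q$, and also from that of $C$, by fixing at most $\ell$ stars. So the words of $Q$ and $C$ differ in at most $2\ell$ positions. At most $R=(2n+1)^{2\ell}$ words are this close to a given word. Hence there are at most $RM_j$ candidates, where $M_j=m_{j-\ell}+\dots+m_j$ and $m_i=0$ for $i<0$.

The number of choices for dimension $j$ is therefore at most
$$\binom{RM_j}{a_j}\le R^{a_j}\frac{M_j^{a_j}}{a_j!}\le R^{a_j}e^{M_j}.$$
We have $\sum_ja_j\le m$ and $\sum_jM_j\le(\ell+1)m$. Multiplying over all the steps, the number of partitions is at most
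$$\left(16(n+1)\,R\,e^{\ell+1}\right)^m=n^{O(m\log n)}. \qquad\square$$

### 5.3 Worst case complexity: upper bound

We now fix the randomness of the uniform version by a union bound, in the manner of Adleman (1978). Lemma 3 allows $O(\log^2n)$ bits for each cell, and we can afford only $O(\log n)$ queries for each cell. This suffices because slow progress at a large deficiency has probability polynomially small in $n$.

**Theorem 4** *For every $n\ge2$ there is an ordering of $\{0,1\}^n$ such that, for every $m$, the ordered version learns every $f\in\mathcal F_{\rm mon}$ with $O(m\log n)$ queries. In particular, for every distribution with full support, the worst case active sample complexity of $\mathcal F_{\rm mon}$ is $O(m\log n)$.*

*Proof* Choose the ordering uniformly at random, and fix a partition with $m$ cells. A history says that each queried point was the first in the set $W$ of its time. This event is invariant under permuting the points of the current $W$. So the next query is uniform in $W$, and the run is distributed as a run of the uniform version.

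Call a repeat *slow* if the deficiency $u$ of its value is at least $16\ln n$ and decreases by less than $u/4$. Conditioning a binomial variable on being positive can only reduce its lower tail. So by (2) and Hoeffding's inequality, whatever the history, a repeat is slow with probability at most
$$\Pr[\mathrm{Bin}(u,1/2)<u/4]\le e^{-u/8}\le n^{-2}.$$

A run has at most $mn$ repeats. Let $\sigma=\lceil(c\log n+3)m\rceil$, with $c$ from Lemma 3. Since $\sigma\ge3m$, the probability that at least $\sigma$ repeats are slow is at most
$$\binom{mn}{\sigma}n^{-2\sigma}\le\left(\frac{emn}{\sigma}\right)^{\sigma}n^{-2\sigma}\le n^{-\sigma}.$$
By Lemma 3, the sum of these probabilities over all $m$ and all partitions is at most $\sum_{m\ge1}n^{-3m}<1$. So there is an ordering for which every partition with $m$ cells has $O(m\log n)$ slow repeats.

It remains to count the other examples of each value. There is one first example. A repeat that is not slow and occurs at deficiency at least $16\ln n$ multiplies the deficiency by at most $3/4$, so there are at most $1+\log_{4/3}n$ of these. At most $16\ln n$ repeats occur at a smaller deficiency. The total over all values is $O(m\log n)$. □

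Theorem 4 does not construct the ordering. For $m$ polynomial in $n$, the same bound is achieved by an efficient algorithm, which we analyze in the appendix.

**Theorem 5** *There is a deterministic algorithm that learns every $f\in\mathcal F_{\rm mon}$ with $O(m\log(mn))$ membership queries, in time polynomial in $m$ and $n$.*

Since $r\ge n/2$ when $m\le2^{n/2}$, Theorems 1–4 give the bounds stated in the introduction.

**Corollary 1** *For $3\le m\le2^{n/2}$ and every distribution with full support, the active sample complexity of $\mathcal F_{\rm mon}$ is $\Theta(m\log\min\{m,n\})$ in expectation and $\Theta(m\log n)$ in the worst case.*

## 6 Conclusion and open problems

For distributions with full support and $3\le m\le2^{n/2}$, the factor $n$ in the bound of Fine and Mansour can be replaced by $\log n$ in the worst case and by $\log\min\{m,n\}$ in expectation. Neither can be reduced by more than a constant factor.

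Our worst case bounds match whenever $r=n^{\Omega(1)}$. When the cells are smaller, they leave a gap between $m\log r$ and $m\min\{r,\log n\}$. We also do not know whether $O(m\log n)$ worst case samples can be achieved in polynomial time when $m$ is superpolynomial in $n$.

In verification one often wants a single prescribed output value. The proof of Theorem 3 applies to this task, but that of Theorem 1 does not. For $m\le n$, the expected complexity is $\Omega(m\log\log m)$ by Afshani et al. (2018) and $O(m\log m)$ by Theorem 2. It would be interesting to know whether one value is easier to find than all of them.

## Appendix: A polynomial time algorithm: analysis

We run the generic consistency algorithm until $W$ is empty, and each time query a point of $W$ that is far from all the small hulls. For each value $k$ seen so far, let $\gamma_k=\log(|W|/|H_k|)$, and define
$$\Phi(x)=\sum_k2^{\lfloor\gamma_k/3\rfloor-\mathrm{dist}(x,H_k)} .$$
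The algorithm queries a point $x\in W$ at which $\Phi$ is at most its average over $W$.

Such a point can be found by the method of conditional expectations. The sum of $2^{-\mathrm{dist}(x,H_k)}$ over a subcube is a product over the attributes. Since the hulls are disjoint, for any subcube $Q$ we can compute $|W\cap Q|$ and $\sum_{x\in W\cap Q}\Phi(x)$ by subtracting the contributions of the subcubes $H_j\cap Q$ from that of $Q$. We fix the attributes one at a time, always keeping a half that meets $W$ and does not increase the average. This takes time polynomial in $m$ and $n$.

We next bound the average. Let $H$ be a hull, let $Q$ be a subcube, and let $v$ be the number of attributes free in $Q$ and fixed in $H$. Then $v\ge\dim Q-\dim H$, and
$$\frac1{|Q|}\sum_{x\in Q}2^{-\mathrm{dist}(x,H)}\le\left(\frac34\right)^v\le2^{-v/3}\le\left(\frac{|H|}{|Q|}\right)^{1/3}.$$
Each set $C_k\setminus H_k$ is a disjoint union of at most $n$ subcubes, one for each choice of the first missing attribute on which a point differs from $H_k$. Each unseen cell is a single subcube. So $W$ is a disjoint union of at most $mn$ subcubes $Q$, and by concavity,
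$$\sum_{x\in W}2^{-\mathrm{dist}(x,H)}\le|H|^{1/3}\sum_Q|Q|^{2/3}\le(mn|H|)^{1/3}|W|^{2/3}.$$
It follows that each term of $\Phi$ has average at most $(mn)^{1/3}$ over $W$. The queried point therefore has $\Phi(x)\le(mn)^{4/3}$. Writing $\lambda=8\log(2mn)$, we get for every seen value $k$,
$$\mathrm{dist}(x,H_k)\ge\frac{\gamma_k}{3}-1-\frac43\log(mn)\ge\frac{\gamma_k}3-\frac\lambda6 .$$

Now fix a value $k$. The quantity $\gamma_k$ is at most $n$ and never increases. A repeat with value $k$ requires $|W|\ge|C_k\setminus H_k|\ge|H_k|$, that is, $\gamma_k\ge0$. It lowers $\gamma_k$ by at least $\mathrm{dist}(x,H_k)$. This is always at least 1, and it is at least $\gamma_k/6$ when $\gamma_k\ge\lambda$. So there are at most $1+\log_{6/5}n$ repeats with $\gamma_k\ge\lambda$, and at most $\lambda+1$ others. Summing over the $m$ values proves Theorem 5.
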